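# The price of being private and robust to a query-bounded adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a differentially private learner needs in order to resist an adversary who must find its adversarial example with $T$ label queries. The data lie in the unit ball of $\mathbb R^d$ and are linearly separable with margin $\gamma\le 1/32$. Perturbations have $\ell_2$ norm at most $c\le\gamma/2$, and the learner may release any stateless classifier. Put $k=\min\{d,\sqrt T/c\}$. Up to logarithmic factors, and once $c\sqrt k$ exceeds a logarithmic threshold, the sample complexity of error $\alpha$ is $c\sqrt k/(\alpha\epsilon\gamma^2)$ under $(\epsilon,\delta)$-privacy with $0<\delta\le\epsilon^2/k$, and $c^2k/(\alpha\epsilon\gamma^2)$ under pure privacy. The price under approximate privacy therefore grows as the fourth root of the number of queries, until the dimension caps it. For learners that release a homogeneous halfspace, the same formulas hold with $k=\min\{d,T\}$.

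The lower bounds come from one polynomial-time attack, so computational hardness cannot remove the price. On a Gaussian model of the data, if this attack usually fails, then its perturbation is correlated on average with the individual training examples.

## 1 Sample complexity of a linearly separable problem with a query-bounded adversary

**Table 1.** Examples needed for error $\alpha$, omitting logarithmic factors. The first two rows are known upper bounds. The last four are matching upper and lower bounds under the conditions of Theorem 2.

| Robust | Private | Output | Bound |
|:-:|:-:|:-:|:--|
| ✓ | ✗ | halfspace | $1/(\alpha\gamma^2)$ |
| ✗ | ✓ | halfspace | $1/(\alpha\epsilon\gamma^2)$ [26] |
| $T$ queries | $\delta>0$ | halfspace | $\min\{c\sqrt d,\ c\sqrt T\}/(\alpha\epsilon\gamma^2)$ |
| $T$ queries | $\delta>0$ | any | $\min\{c\sqrt d,\ \sqrt c\,T^{1/4}\}/(\alpha\epsilon\gamma^2)$ |
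| $T$ queries | $\delta=0$ | halfspace | $\min\{c^2d,\ c^2T\}/(\alpha\epsilon\gamma^2)$ |
| $T$ queries | $\delta=0$ | any | $\min\{c^2d,\ c\sqrt T\}/(\alpha\epsilon\gamma^2)$ |

We work in the setting that Hayes, Balle and Kumar [19] use to study private adversarial training. A distribution on pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *$\gamma$-separable* if, almost surely, $\|x\|\le1$ and $y\langle u,x\rangle\ge\gamma$ for some fixed unit vector $u$. All norms are Euclidean.

A learner maps a sample $S$ of $n$ examples to a classifier $f:\mathbb R^d\to\{\pm1\}$. It is *$(\epsilon,\delta)$-private* if
$$\Pr_S[f\in E]\le e^\epsilon\Pr_{S'}[f\in E]+\delta$$
for every event $E$ and all samples $S,S'$ in the unit ball that differ in one example. Here the probability is over the learner's coins. A *halfspace* is a classifier $\operatorname{sign}\langle\theta,\cdot\rangle$, with $\operatorname{sign}0=1$.

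The bounds of [19] single out the dimension and the adversarial budget as the sources of difficulty. Ghazi et al. [14] prove that a dependence on the dimension can be unavoidable. Both works count an error whenever an adversarial example exists. In experiments, including those of [19], an error is counted only when an attack finds one. Can a private learner save data by making its adversarial examples hard to find?

A *$(c,T)$-adversary* receives a fresh example $(x,y)$, evaluates $f$ at up to $T\ge1$ adaptively chosen points, and returns $x'$ with $\|x'-x\|\le c$. It may know the distribution and the sample, but not the learner's coins. A learner *has error $\alpha$* if $\Pr[f(x')\ne y]\le\alpha$ for every $\gamma$-separable distribution and every such adversary. This probability is over the i.i.d. sample, the test example and all coins. We write $T=\infty$ for an adversary that is given $f$.

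Throughout, $0<c\le\gamma/2$, $\gamma\le1/32$, $\alpha\le1/20$ and $0<\epsilon<1$. The letter $C$ denotes sufficiently large absolute constants. Define
$$
k=\begin{cases}\min\{d,\sqrt T/c\}&\text{if any classifier may be released},\\ \min\{d,T\}&\text{if a halfspace must be released},\end{cases}
\qquad R=c\sqrt k,\qquad L=\log\frac{k}{c\alpha\epsilon}.
$$
The following two theorems apply to both kinds of output.

**Theorem 1 (upper bounds).** For $0<\delta<1$, there is an $(\epsilon,\delta)$-private learner with error $\alpha$ and
$$n\le C\sqrt{L\log(2/\delta)}\;\frac{1+R}{\alpha\epsilon\gamma^2}.$$
There is also an $(\epsilon,0)$-private learner with error $\alpha$ and $n\le CL(1+R^2)/(\alpha\epsilon\gamma^2)$.

**Theorem 2 (lower bounds).** Suppose that $R\ge CL$. Every $(\epsilon,\delta)$-private learner with error $\alpha$ has
$$
n\ge\frac{R}{C\sqrt L\,\alpha\epsilon\gamma^2}\quad\text{if }\delta\le\epsilon^2/k,
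\qquad\qquad
n\ge\frac{R^2}{CL\,\alpha\epsilon\gamma^2}\quad\text{if }\delta=0.
$$
This holds even if the learner need only resist one explicit $(c,T)$-adversary. That adversary uses $\operatorname{poly}(d)$ arithmetic operations and does not depend on the distribution, the sample or the learner.

When $R<CL$, Theorem 1 is within logarithmic factors of the non-robust rate in Table 1. The proofs are in Appendices A–C. We first describe some consequences.

**Queries replace the dimension.** In the range of Theorem 2, a $T$-query adversary in dimension $d$ costs as much as an unbounded adversary in dimension $k$, up to logarithms. For fixed $T$, the sample complexity stays bounded as $d\to\infty$.

**Halfspaces are polynomially suboptimal.** Fix $c,\gamma,\alpha,\epsilon$, take $d$ much larger than $n^2$, and ignore logarithms. Under approximate privacy, the best halfspace learned from $n$ examples withstands $n^2$ queries, whereas the best classifier withstands $n^4$. Under pure privacy the two numbers are $n$ and $n^2$. The halfspace bounds cover private adversarial training of logistic regression, for every choice of clipping and step size.

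**Computational hardness does not help.** At $T\ge c^2d^2$ we have $k=d$. Under the conditions of Theorem 2, resisting polynomial-time adversaries therefore takes as many examples as resisting all adversaries, up to logarithms. The classifier may contain secret keys, obfuscated code or masked gradients.

The proof also covers classifiers that toss fresh coins on each query. Moreover, the first bound of Theorem 2 uses the privacy inequality only for non-uniform tests with polynomially many label queries and real-arithmetic operations. It thus survives a computational relaxation of privacy in the style of [25].

## 2 The role of noise, queries and adversarial budget

We now explain where the exponents come from and describe the attack. The next two paragraphs are informal.

**Role of noise.** A private learner can release weights $\theta=\theta_0+\sigma g$. Here $\theta_0$ has margin about $\gamma$, the vector $g$ is standard Gaussian, and $\sigma\approx1/(\alpha\epsilon\gamma n)$. The noise changes the score of a clean input by about $\sigma$. An adversary who knows $g$ can change it by $c\sigma\sqrt d$. One who has $J$ nats of information about $g$ can change it by about $c\sigma\sqrt J$.

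**Role of queries.** Each label reveals at most one bit, so $J\lesssim T$. This gives the halfspace rate. To do better, we add to the score a fixed random function of the input, which we call a dither. Its values are slightly smaller than the margin, so confident predictions do not change. Each query now reveals only about $(\sigma/\gamma)^2$ nats. The requirement $c\sigma\sqrt J\lesssim\gamma$ becomes $\gamma/\sigma\gtrsim\sqrt c\,T^{1/4}$.

**Role of the adversarial budget.** To show that no other defense does better, we need an attack that assumes nothing about $f$. Ours splits the input into many small pieces and reassembles it. It spends part of its budget on tilting each piece according to one query.

Fix $0<\rho\le1/2$ with $r:=\rho\sqrt d\ge100$. Put $\bar\rho=\sqrt{1-\rho^2}$ and
$$
\kappa=\frac1{\rho d},\qquad m=\Big\lceil\frac{2\log(1/\rho)}{\kappa^2}\Big\rceil,\qquad \tau_i=(1-\kappa^2)^{i/2}.
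$$
Let $s_i=\kappa\tau_{i-1}$ for $1\le i\le m$, and let $s_{m+1}=\tau_m$. Then
$$
\sum_{i\le m+1}s_i^2=1,\qquad \sum_{i\le m}s_i\le\frac2\kappa,\qquad \tau_m\le\rho. \tag{1}
$$
On input $(x,y)$, the attack draws independent vectors $\tilde w_i,z_i\sim N(0,I_d)$ for $i\le m+1$ and proceeds as follows.

1. Set $w_i=\tilde w_i+s_i\big(x-\sum_l s_l\tilde w_l\big)$, so that $x=\sum_i s_iw_i$. Set $X_0=0$.
2. For $i=1,\dots,m$, make one query and update:
$$b_i=-y\,f(X_{i-1}+\tau_{i-1}z_i),\qquad X_i=X_{i-1}+s_i(\bar\rho\,w_i+\rho\,b_iz_i).$$
3. Let $\tilde x=X_m+\tau_mz_{m+1}$. Return $\tilde x$ if $\|\tilde x-x\|\le15r$, and return $x$ otherwise.

The part of $\tilde x-x$ that depends on $f$ is $\rho D$, where $D=\sum_{i\le m}s_ib_iz_i$.

**A failed attack traces the training set.** We analyze the attack in a Gaussian model like that of [29]. Fix $0<\beta\le1/2$, put $\bar\beta=\sqrt{1-\beta^2}$, and draw $\mu\sim N(0,I_d)$. The training examples are
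$$x_j=y_j(\beta\mu+\bar\beta g_j),\qquad j=1,\dots,n,$$
with independent uniform labels $y_j$ and independent $g_j\sim N(0,I_d)$. The test example $(x,y)$ is drawn in the same way.

Give example $j$ the membership score $\chi_j=-y\langle D,g_j\rangle$, which can be computed from the attack, the example and $\mu$. For a fresh example outside the sample, this score has mean zero and standard deviation $(\mathbb E\|D\|^2)^{1/2}$.

**Theorem 3.** Consider any learner in the Gaussian model, and suppose that the attack causes an error with probability at most $1/3$. Then:

* **(a)** $\displaystyle\frac1n\sum_{j=1}^n\mathbb E\chi_j\ge\frac{r}{40\beta^2n}\,(\mathbb E\|D\|^2)^{1/2}$.
* **(b)** The mutual information satisfies $I(\mu;f)\ge r^2/(800\beta^2)$.
* **(c)** If the learner is $(\epsilon,\delta)$-private with $\delta\le\epsilon^2/d$, then $n\ge r/(C\beta^2\epsilon)$. If $\delta=0$, then $n\ge r^2/(800\beta^2\epsilon)$.

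The hypothesis concerns only this one attack. The classifier may have adversarial examples next to every input.

The proof follows the probability that $X_i+\tau_iz$ is misclassified, for a fresh Gaussian $z$. This probability starts at $1/2$ on average, and the tilts push it upwards. It can end well below $1/2$ only if the pieces $w_i$ push back. Pushing back requires correlation between $f$ and the test point, and all such correlation passes through the training examples.

## 3 Discussion

The closest earlier result is due to Ghazi et al. [14], who treat an unbounded adversary with $c=0.9\gamma$. They prove a lower bound of $\Omega(d/\epsilon)$ for arbitrary classifiers under pure privacy. Under approximate privacy they prove $\Omega(\min\{\sqrt d/\gamma,d\})$, for halfspace outputs only. These bounds leave open whether a classifier can hide its adversarial examples. Garg et al. [13] construct tasks where cryptography achieves this, and Głuch and Urbanke [15] show that the randomness of a learned boundary can force attacks to make many queries. Theorems 1 and 2 measure how much hiding is worth for private learning with a margin.

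Tracking a conditional expectation while changing an input piece by piece is the method of computational concentration of measure [23, 12]; see [3] for Gaussian space. Those algorithms run in time polynomial in the inverse probability of the target set under the input distribution. Here the error region may have exponentially small probability under the data distribution.

Signed sums of random queries appear in decision-based attacks [6]. They also appear in the quadratic attack of Ahmadian, Cohen and Stemmer [1] on linear sketches; see [16, 8] for attacks with stronger failure guarantees. Our attack has no linear structure to rely on. Its analysis uses the fingerprinting statistic of [4, 11] and a discrete form of the relation between drift and entropy [22].

Our learners use output perturbation [5, 20] and the exponential mechanism [24] with the Gaussian prior of PAC-Bayes margin bounds [21]. Noisy answers are a known protection against adaptive queries [28, 17] and against black-box attacks [27].

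Song et al. [30] observed that robust models are more exposed to membership inference. Hayes [18] analyzed this effect for particular training procedures, and label-only membership attacks exploit the robustness of individual predictions [7]. Theorem 3 gives an average-case relation of this kind for all learners on Gaussian data, assuming only resistance to one efficient attack.

We do not treat other norms, or defenses whose answers depend on the history of queries. Our learner for pure privacy is not claimed to be computationally efficient.

## A Upper bounds on a linearly separable problem

We prove Theorem 1. Fix a large absolute constant $C_0$ and set
$$
\sigma=\frac{\gamma}{C_0\sqrt L\,(1+R)},\qquad \omega=\frac{\gamma}{100\sqrt L},\qquad c'=1.01c\le0.505\gamma.
$$
Note that $e^{-L}\le\alpha/64$.

**The released classifier.** Both learners first compute private weights $\theta$. If a halfspace is required, or if $k=d$, they release $\operatorname{sign}\langle\theta,\cdot\rangle$. In this case let $\pi$ be the identity map and let $\xi=0$.

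Otherwise $T=c^2k^2$. Fix a measurable map $\pi$ from $\mathbb R^d$ to a finite subset of the ball of radius $2$, with $\|\pi(x)-x\|\le c/100$ whenever $\|x\|\le2$. Give each point of this subset an independent value $\xi\sim N(0,\omega^2)$, and release
$$f(x)=\operatorname{sign}\big(\langle\theta,\pi(x)\rangle+\xi(\pi(x))\big).$$
This is post-processing, so the whole description of $f$ is as private as $\theta$. The table $\xi$ is large, but an implementation need only draw the entries that are queried.

In all cases put $v=y(x-\pi(x'))$, so that $\|v\|\le c'$. Since $y\langle\theta,\pi(x')\rangle=y\langle\theta,x\rangle-\langle\theta,v\rangle$, the point $x'$ is classified correctly whenever
$$
y\langle\theta,x\rangle\ge0.9\gamma,\qquad \langle\theta,v\rangle\le0.8\gamma,\qquad |\xi(\pi(x'))|\le\gamma/20. \tag{2}
$$
When there is a dither, the queries and $x'$ visit at most $T+1\le e^{2L}$ entries of $\xi$. Each entry is a fresh Gaussian at its first visit. The third condition therefore fails with probability at most $2e^{2L}e^{-12.5L}\le\alpha/8$.

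The next lemma controls the second condition. Its Gaussian tail is needed for pure privacy.

**Lemma 4.** Fix $\theta_0$, the test example, and the adversary's prior knowledge and coins. Let $\theta=\theta_0+\sigma g$ with $g\sim N(0,I_d)$. For every $t>0$,
$$\Pr\big[\sigma\langle g,v\rangle>\gamma/50+c'\sigma\sqrt{2t}\big]\le e^{-t}.$$

*Proof.* We show that
$$\Pr\big[\langle g,v\rangle>c'(W+\sqrt{2t})\big]\le e^{-t} \tag{3}$$
for a number $W$ with $c'\sigma W\le\gamma/50$.

If $k=d$, take $W=\sqrt d$ and use Gaussian concentration of $\|g\|$. If a halfspace is released and $k=T$, then $v$ takes at most $2^T$ values, and a union bound gives (3) with $W=\sqrt{2T}$. In both cases $c'\sigma W\le1.5\sigma R\le\gamma/50$.

In the dithered case take $W=2\sigma\sqrt T/\omega$. Since $c\sqrt T=R^2$, we have $c'\sigma W=2.02\sigma^2R^2/\omega\le\gamma/50$.

Reveal the real-valued scores to the adversary. After subtracting the known contribution of $\theta_0$ and dividing by $\omega$, answer $i$ is $\langle g,q_i\rangle$ plus fresh $N(0,1)$ noise, where $\|q_i\|\le2\sigma/\omega$. A repeated entry reveals nothing new and may be treated as $q_i=0$.

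The posterior of $g$ after $i$ answers is $N(\hat g_i,\Sigma_i)$, where $\hat g_0=0$, $\Sigma_0=I$ and
$$
a_i=\frac{\Sigma_{i-1}q_i}{\sqrt{1+q_i^\top\Sigma_{i-1}q_i}},\qquad \hat g_i=\hat g_{i-1}+a_i\zeta_i,\qquad \Sigma_i=\Sigma_{i-1}-a_ia_i^\top.
$$
Here $a_i$ is determined by the past, and $\zeta_i$ is $N(0,1)$ given the past. Write $\hat g=\hat g_T$ and $V=I-\Sigma_T=\sum_ia_ia_i^\top$. Since $\|a_i\|\le\|q_i\|$, we have $\operatorname{tr}V\le W^2$.

We use the method of mixtures [9]. For each fixed $p\in\mathbb R^d$, the variable $\exp(\langle p,\hat g\rangle-p^\top Vp/2)$ has mean one. Averaging over $p\sim N(0,\eta^{-1}I)$ gives
$$\mathbb E\big[\det(I+V/\eta)^{-1/2}e^{Q/2}\big]=1,\qquad Q=\hat g^\top(\eta I+V)^{-1}\hat g.$$
The determinant is at most $e^{W^2/\eta}$, so $\mathbb Ee^{Q/2}\le e^{W^2/(2\eta)}$.

For $s>0$ let $\tilde v=sv/c'$, which is determined by the answers. We have $\langle\hat g,\tilde v\rangle\le Q/2+\tilde v^\top(\eta I+V)\tilde v/2$, and hence
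$$
\mathbb Ee^{\langle g,\tilde v\rangle}=\mathbb E\exp\Big(\langle\hat g,\tilde v\rangle+\tfrac12\tilde v^\top(I-V)\tilde v\Big)\le\exp\Big(\frac{W^2}{2\eta}+\frac{(1+\eta)s^2}{2}\Big).
$$
With $\eta=W/s$, the right side equals $e^{sW+s^2/2}$. Markov's inequality with $s=\sqrt{2t}$ proves (3). ∎

**Approximate privacy.** Let $\Lambda=\alpha\gamma/200$, and let $\theta_0$ minimize
$$\frac1n\sum_j\big(\gamma-y_j\langle\theta,x_j\rangle\big)_++\Lambda\|\theta\|^2$$
over the unit ball. The objective is $2\Lambda$-strongly convex, and replacing one example changes it by a $(2/n)$-Lipschitz function. Hence a replacement moves $\theta_0$ by at most $\Delta=1/(\Lambda n)$.

Take $n=\lceil2\sqrt{\log(2/\delta)}/(\Lambda\sigma\epsilon)\rceil$ and $\theta=\theta_0+\sigma g$. The Gaussian mechanism is $(\epsilon,\delta)$-private when $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ [10, Theorem A.1], and this holds here. We also have $\Delta\le\sigma\le\gamma/25$.

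Comparison with $u$ shows that the average hinge loss of $\theta_0$ is at most $\Lambda$. So at most an $\alpha/8$ fraction of the sample has margin below $0.96\gamma$. Exchange the test example with a uniformly chosen training example. This moves $\theta_0$ by at most $\Delta$, so
$$\Pr[y\langle\theta_0,x\rangle<0.92\gamma]\le\alpha/8.$$
Also $\Pr[\sigma y\langle g,x\rangle<-0.02\gamma]\le\alpha/8$. Finally, Lemma 4 with $t=L$ shows that, except with probability $\alpha/8$,
$$\langle\theta,v\rangle\le c'+\gamma/50+c'\sigma\sqrt{2L}\le0.8\gamma.$$
Thus (2) fails with probability at most $\alpha/2$.

**Pure privacy.** Let $P=N(0,\sigma^2I_d)$, and let $N_S(\theta)$ count the examples with $y_j\langle\theta,x_j\rangle<0.9\gamma$. Take $n=\lceil24/(\sigma^2\alpha\epsilon)\rceil$. Draw $\theta$ with density $e^{-\epsilon N_S(\theta)/2}/Z_S$ with respect to $P$, where $Z_S$ is the normalizing constant. Replacing one example changes $N_S$ by at most one, so this is $(\epsilon,0)$-private.

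Under $\theta\sim N(u,\sigma^2I_d)$, each example is counted with probability at most $e^{-\gamma^2/(200\sigma^2)}\le\alpha/25$. This law has relative entropy $1/(2\sigma^2)$ with respect to $P$. By Jensen's inequality,
$$\log Z_S\ge-\frac1{2\sigma^2}-\frac{\epsilon n\alpha}{50}\ge-\frac1{\sigma^2}. \tag{4}$$

Let $p(\theta)=\Pr_{x,y}[y\langle\theta,x\rangle<0.9\gamma]$. For fixed $\theta$, the inequality $1-e^{-\epsilon/2}\ge\epsilon/3$ gives $\mathbb E_Se^{-\epsilon N_S(\theta)/2}\le e^{-n\epsilon p(\theta)/3}$. By (4) and Fubini's theorem,
$$\Pr[p(\theta)>\alpha/4]\le e^{1/\sigma^2-n\epsilon\alpha/12}\le e^{-1/\sigma^2}\le\alpha/8.$$
So the first condition of (2) fails with probability at most $3\alpha/8$.

Given $S$ and the test example, (4) bounds the density of $\theta$ with respect to $P$ by $e^{1/\sigma^2}$. Apply Lemma 4 with $\theta_0=0$ and $t=\sigma^{-2}+L$, and change measure. Except with probability $e^{-L}$,
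$$\langle\theta,v\rangle\le\gamma/50+c'\sqrt{2+2\sigma^2L}\le0.8\gamma.$$
Again (2) fails with probability less than $\alpha$. Substituting $\sigma$ into the two sample sizes proves Theorem 1. ∎

## B Analysis of the attack in the Gaussian model

We prove Theorem 3. The classifier is allowed to toss independent coins on each query.

For standard Gaussian $z$, write $U_t\psi(x)=\mathbb E\psi(tx+\sqrt{1-t^2}\,z)$. We use the following standard facts [2].

* The operator $U_t$ is self-adjoint in Gaussian $L^2$, and it multiplies the degree-$j$ Hermite component $\psi_j$ by $t^j$.
* $\mathbb E\|\nabla\psi(z)\|^2=\sum_jj\,\mathbb E\psi_j(z)^2$.
* If $Y$ is independent of $z$, the relative entropy of $\beta Y+\bar\beta z$ with respect to $N(0,I)$ is at most $\beta^2$ times that of $Y$.

**One step.** The following bound needs no regularity of the classifier.

**Lemma 5.** Let $\phi:\mathbb R^d\to[-1,1]$ be measurable and let $z\sim N(0,I)$. Let $b$ be a random sign with $\mathbb E[b\mid z]=\phi(z)$. Put $h=\mathbb E[bz]$ and $G=U_\kappa\phi-\mathbb E\phi(z)$. If $w\sim N(\bar w,(1-v)I)$ is independent of $(z,b)$, with $0\le v\le1$, then
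$$
\mathbb EG(\bar\rho w+\rho bz)\ge\rho\kappa\|h\|^2+\bar\rho\kappa\langle h,\bar w\rangle-\kappa^2\big(2\|\bar w\|+\|\bar w\|^2+vd\big).
$$

*Proof.* Let $\phi_o(z)=(\phi(z)-\phi(-z))/2$. The vector $bz$ has density $1+\phi_o$ with respect to $N(0,I)$. Therefore $V=\bar\rho w^0+\rho bz$, with an independent $w^0\sim N(0,I)$, has density $1+U_\rho\phi_o$. Since $\phi_1(z)=\langle h,z\rangle$,
$$\mathbb EG(V)=\sum_{j\text{ odd}}(\rho\kappa)^j\,\mathbb E\phi_j(z)^2\ge\rho\kappa\|h\|^2. \tag{5}$$

Under $N(0,I)$, the field $\nabla G-\kappa h$ has mean zero and second moment $\sum_{j\ge2}j\kappa^{2j}\mathbb E\phi_j^2\le2\kappa^4$. Because $|U_\rho\phi_o|\le1$, it follows that
$$\|\mathbb E\nabla G(V)-\kappa h\|\le2\kappa^2. \tag{6}$$

Differentiating the Gaussian kernel gives
$$\nabla^2G(x)=\frac{\kappa^2}{1-\kappa^2}\,\mathbb E\big[\phi(\kappa x+\sqrt{1-\kappa^2}\,z)(zz^\top-I)\big].$$
This matrix has operator norm at most $\sqrt2\kappa^2/(1-\kappa^2)\le2\kappa^2$. Adding an independent $N(0,vI)$ vector to $w$ produces the law of $\bar w+w^0$. Two Taylor expansions therefore give
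$$
\mathbb EG(\bar\rho w+\rho bz)\ge\mathbb EG(V+\bar\rho\bar w)-\kappa^2vd\ge\mathbb EG(V)+\bar\rho\langle\mathbb E\nabla G(V),\bar w\rangle-\kappa^2\|\bar w\|^2-\kappa^2vd.
$$
Now apply (5) and (6). ∎

**The law of the pieces.** Condition on the labels $y,y_1,\dots,y_n$. The vectors $\mu,g_j,x_j,w_i$ are then jointly Gaussian and centered, and all their covariance blocks are multiples of $I$. Since $x\sim N(0,I)$, the $w_i$ are independent standard Gaussians. Also $\operatorname{Cov}(w_i,\mu)=y\beta s_iI$.

Let $\mathcal F_i$ be generated by $y,S,f$ and $(w_l,z_l,b_l)_{l\le i}$. These variables are functions of $y,S,w_1,\dots,w_i$ and independent coins. So, given $\mathcal F_{i-1}$, the vector $w_i$ has a law $N(\bar w_i,(1-v_i)I)$, where $v_i$ is deterministic and $\mathbb E\|\bar w_i\|^2=v_id$.

Conditioning on $\mu$ as well can only reduce the variance, and it makes $S$ irrelevant. Hence
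$$v_i\le\frac{\beta^2s_i^2}{1-\beta^2\sum_{l<i}s_l^2}\le s_i^2. \tag{7}$$

**All steps.** Let $F(\cdot)$ be the mean of $-yf(\cdot)$ over any coins tossed at query time. Define
$$M_i=\mathbb E_zF(X_i+\tau_iz),\qquad h_i=\mathbb E[b_iz_i\mid\mathcal F_{i-1}],$$
and the three numbers
$$
A=\frac1d\sum_{i\le m}\mathbb E\|h_i\|^2,\qquad \nu=\sqrt{d(1+A)},\qquad H=-\sum_{i\le m}\mathbb E\langle h_i,w_i\rangle.
$$
The vectors $b_iz_i-h_i$ are martingale differences with second moment at most $d$. Also $\|\sum_is_ih_i\|^2\le\sum_i\|h_i\|^2$. Therefore
$$(\mathbb E\|D\|^2)^{1/2}\le\sqrt d\,(1+\sqrt A)\le\sqrt2\,\nu. \tag{8}$$

**Lemma 6.** If the attack causes an error with probability at most $1/3$, then $H>r\nu/20$.

*Proof.* Apply Lemma 5 conditionally on $\mathcal F_{i-1}$, with $\phi(z)=F(X_{i-1}+\tau_{i-1}z)$. For this choice, $G(\bar\rho w_i+\rho b_iz_i)=M_i-M_{i-1}$. By (1) and (7), the expected remainder terms sum to at most
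$$\kappa^2\sum_{i\le m}\big(2s_i\sqrt d+2s_i^2d\big)\le\frac4r+\frac2{r^2}\le\frac1{20}.$$
We have $\mathbb EM_0=0$, because $y$ is uniform and independent of $f$. Since $\rho\kappa=1/d$, summing over the steps gives
$$\mathbb EM_m\ge A-\bar\rho\kappa H-\tfrac1{20}.$$

Suppose that $H\le r\nu/20$. Since $\kappa r\sqrt d=1$, this implies $\bar\rho\kappa H\le(1+A)/20$, so
$$\mathbb EM_m\ge0.95A-0.1.$$
In particular, $\tilde x$ is misclassified with probability $(1+\mathbb EM_m)/2\ge0.45$. Because $M_m\le1$, the same inequality gives $A\le1.2$.

It remains to check the budget. We have
$$\tilde x-x=(\bar\rho-1)\sum_{i\le m}s_iw_i+\rho D+\tau_m(z_{m+1}-w_{m+1}).$$
Using $1-\bar\rho\le\rho/2$, (1) and (8), we obtain
$$(\mathbb E\|\tilde x-x\|^2)^{1/2}\le(0.5+2.1+\sqrt2)\,r\le4.1r.$$
So $\|\tilde x-x\|>15r$ has probability at most $0.075$. The attack then causes an error with probability at least $0.375$, a contradiction. ∎

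**Tracing: proof of (a).** Given the labels, consider the centered Gaussian vector
$$w_i-y\,s_i\frac{\beta^2}{\bar\beta}\sum_{j=1}^ng_j.$$
It is uncorrelated with $w_1,\dots,w_{i-1}$. It is also uncorrelated with each $y_lx_l=\beta\mu+\bar\beta g_l$, because each of its two terms has covariance $ys_i\beta^2I$ with that vector. It is therefore independent of $b_iz_i$, which is a function of these variables and independent coins.

Moreover, $b_iz_i$ and $w_i$ are conditionally independent given $\mathcal F_{i-1}$. Hence
$$H=-\sum_{i\le m}\mathbb E\langle b_iz_i,w_i\rangle=\frac{\beta^2}{\bar\beta}\sum_{j=1}^n\mathbb E\chi_j.$$
Lemma 6 and $\bar\beta\ge\sqrt3/2$ give
$$\frac1n\sum_j\mathbb E\chi_j\ge\frac{r\nu}{24\beta^2n}. \tag{9}$$
Together with (8), this proves (a).

**Information: proof of (b).** The vector $h_i$ is a function of $y,f,w_1,\dots,w_{i-1}$ and independent coins. In the definition of $H$ we may therefore replace $w_i$ by $\hat w_i=\mathbb E[w_i\mid y,f,w_{<i}]$.

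The squared norm of the mean of a distribution is at most twice its relative entropy with respect to $N(0,I)$. Thus $\mathbb E\|\hat w_i\|^2\le2I(w_i;f\mid y,w_{<i})$. By the chain rule and data processing,
$$\sum_i\mathbb E\|\hat w_i\|^2\le2I(x;f\mid y)\le2\beta^2I(\mu;f).$$
The last step applies the third standard fact to the law of $\mu$ given $f$. By Cauchy–Schwarz, $H\le\nu\sqrt{2\beta^2I(\mu;f)}$. Lemma 6 now gives (b).

**Privacy: proof of (c).** If $\delta=0$, the output laws on any two samples have likelihood ratio at most $e^{n\epsilon}$. Hence $I(\mu;f)\le n\epsilon$, and (b) gives the claim.

Now let $\delta\le\epsilon^2/d$ and fix $j$. Replace example $j$ by a fresh one, and rerun the learner and the attack to obtain $D'$. Put $\chi'=-y\langle D',g_j\rangle$. Since $g_j$ is independent of this run, $\chi'$ is symmetric. By (8), $\mathbb E\chi'^2\le2\nu^2$.

Condition on $\mu$, both samples, the test example and the attack's coins. Comparing the score with a threshold is then a test of the released classifier that makes $m$ label queries and $O(md)$ arithmetic operations. Applying privacy to these tests and averaging gives, for $t\ge0$,
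$$\Pr[\chi_j>t]\le e^\epsilon\Pr[\chi'>t]+\delta,\qquad \Pr[\chi_j<-t]\ge e^{-\epsilon}\Pr[\chi'<-t]-\delta.$$
These are the only uses of privacy. Integrating over $0\le t\le t_0$, and bounding the remaining upper tail by the second moment, yields
$$\mathbb E\chi_j\le(e^\epsilon-e^{-\epsilon})\nu+2\delta t_0+\mathbb E\chi_j^2/t_0. \tag{10}$$

To bound the last term, note that $\|D\|\le\sum_{i\le m}s_i\|z_i\|$. This upper bound is independent of $g_j$ and has second moment at most $4d/\kappa^2\le d^3$. Splitting on the event $\|g_j\|^2\le4d$ gives
$$\mathbb E\chi_j^2\le8d\nu^2+d^3\,\mathbb E\big[\|g_j\|^2\mathbf 1\{\|g_j\|^2>4d\}\big]\le Cd\nu^2,$$
because the last expectation is exponentially small in $d$. With $t_0=\nu d/\epsilon$, inequality (10) becomes $\mathbb E\chi_j\le C\epsilon\nu$. Comparing with (9) gives $n\ge r/(C\beta^2\epsilon)$. ∎

## C Lower bounds on a linearly separable problem

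We deduce Theorem 2 from Theorem 3.

**Halfspace outputs.** A halfspace can be extracted first and attacked offline.

**Lemma 7.** In the Gaussian model, suppose that $f$ is always a halfspace. Then the output of the attack can be reproduced with probability at least $19/20$ using $O(d\log d)$ queries.

*Proof.* Write $f=\operatorname{sign}\langle\theta,\cdot\rangle$. Queries at the signed basis vectors $\pm e_j$ determine the signs of the coordinates of $\theta$. They also detect $\theta=0$, in which case $f$ is known.

Otherwise, reflect coordinates so that they are all nonnegative. Using $d-1$ queries of the form $e_j-e_l$, find a largest coordinate. Relabel and rescale so that it is $\theta_1=1$. The query $e_j-te_1$ tests whether $\theta_j\ge t$. Bisection therefore finds $\tilde\theta$ with $\|\tilde\theta-\theta\|\le d^{-10}$ in $O(d\log d)$ queries.

Run the attack on $\operatorname{sign}\langle\tilde\theta,\cdot\rangle$. Let $Q_i=X_{i-1}+\tau_{i-1}z_i$ be the queries of the run on $f$ with the same coins. The two halfspaces agree at $Q_i$ unless $|\langle\theta,Q_i\rangle|\le d^{-5}$ or $\|Q_i\|\ge d^5$.

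Recall that $\rho\sqrt d\ge100$. Since $\|\theta\|\ge1$ and $\tau_{i-1}\ge\rho^2\ge1/d$, the first event has probability at most $d^{-4}$. By (1), $\mathbb E\|Q_i\|\le5\sqrt d/\kappa\le d^2$, so the second has probability at most $d^{-3}$. There are $m\le d^2$ queries, so the runs differ with probability at most $2/d\le1/20$. ∎

**Choice of parameters.** We use the Gaussian model in a smaller dimension $d'$. Fix a large absolute constant $C_1$, and take the constant in Theorem 2 much larger than $C_1$. Set
$$d'=\Big\lfloor\frac{k}{C_1L}\Big\rfloor\le d-1,\qquad \beta=16\gamma,\qquad \rho=\frac c8.$$
The assumption $R\ge CL$ gives
$$r=\rho\sqrt{d'}\ge\frac{R}{8\sqrt{2C_1L}}\ge100,\qquad \gamma^2d'\ge c^2d'\ge2L. \tag{11}$$
For arbitrary classifiers, the attack makes $\lceil2\rho^2d'^2\log(1/\rho)\rceil\le c^2k^2\le T$ queries. For halfspaces, the version in Lemma 7 makes $O(d'\log d')$ queries, which is at most $k\le T$ by the choice of $C_1$.

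Embed $\mathbb R^{d'}$ in the first $d'$ coordinates of $\mathbb R^d$ by $\iota(x)=x/(2\sqrt{d'})$. On a test example $(\iota(x),y)$, our adversary runs the attack on $f\circ\iota$ and applies $\iota$ to the result. It leaves other examples unchanged. Its perturbation has norm at most $15r/(2\sqrt{d'})\le c$, so it is a $(c,T)$-adversary. It uses $\operatorname{poly}(d)$ arithmetic operations.

**Separable distributions.** Call a Gaussian example *good* if
$$\|x\|\le2\sqrt{d'}\qquad\text{and}\qquad y\langle\mu/\|\mu\|,x\rangle\ge4\gamma\sqrt{d'}.$$
Over the draw of $\mu$ and the example, the probability $p$ of not being good satisfies
$$p\le\Pr\big[\|\mu\|<\sqrt{d'}/2\big]+\Pr\big[\|x\|>2\sqrt{d'}\big]+e^{-8\gamma^2d'}\le3e^{-\gamma^2d'}\le3e^{-2L}.$$

Let $q=20\alpha$, and define a distribution $\mathcal D_\mu$ as follows. With probability $q$, draw a Gaussian example and, if it is good, output $(\iota(x),y)$. In every other case output the dummy example $(e_d,1)$. The unit vector $(\mu/\|\mu\|+e_d)/\sqrt2$ shows that $\mathcal D_\mu$ is $\gamma$-separable.

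**The reduction.** Let $\mathcal A$ be a private learner with error at most $\alpha$ against our adversary. Suppose that its sample size $n$ is below the relevant bound in Theorem 2. Put $N=\lceil20qn\rceil$. Then $N+1\le3k/\epsilon\le e^L$, so $(N+1)p\le1/20$.

Define a learner $\mathcal B$ on $N$ Gaussian examples. It marks each of $n$ slots independently with probability $q$. A marked slot takes the next unused example, if one remains, and stores $(\iota(x),y)$ provided that $\|x\|\le2\sqrt{d'}$. Every slot still empty stores the dummy example. Then $\mathcal B$ runs $\mathcal A$ on the slots and returns $f\circ\iota$. For fixed marks, each input affects at most one slot. So $\mathcal B$ inherits the privacy of $\mathcal A$, including privacy against efficient tests.

By Markov's inequality, more than $N$ slots are marked with probability at most $1/20$. The slots can be coupled to equal a sample from $\mathcal D_\mu^n$ unless this happens or some input is not good.

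When $\mathcal A$ is trained on $\mathcal D_\mu^n$, its error guarantee bounds the probability that a Gaussian test example is both good and successfully attacked by $\alpha/q=1/20$. Allow a further $1/20$ for Lemma 7. The attack of Section 2 then causes an error against $\mathcal B$ with probability at most
$$\frac1{20}+\frac1{20}+(N+1)p+\frac1{20}\le\frac15.$$

Theorem 3(c) now applies, since $\delta\le\epsilon^2/k\le\epsilon^2/d'$. It gives $N\ge r/(C\beta^2\epsilon)$, and $N\ge r^2/(800\beta^2\epsilon)$ when $\delta=0$. For a large enough constant in the assumption $R\ge CL$, these bounds exceed $2$, so $N\le800\alpha n$. Substituting (11) and $\beta=16\gamma$ contradicts the assumed bound on $n$. This proves Theorem 2. ∎
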